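\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\cH{{\cal H}}\def\cP{{\cal P}}\def\cE{{\cal E}}\def\cG{{\cal G}}
\def\cR{{\cal R}}\def\cJ{{\cal J}}\def\cL{{\cal L}}
\def\z{{\sf z}}\def\val{{\sf v}}\def\eps{\epsilon}
\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The two-move Sherrington--Kirkpatrick game and its value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Two players share the spins of a Sherrington--Kirkpatrick (SK) model. The first sets a fixed fraction of them and wants the energy to be small. The second sees this move, sets the remaining spins, and wants the energy to be large. We prove that the value per spin of this game converges, and we determine the limit. The result holds for Ising spins, with centered Gaussian mixed $p$-spin interactions of bounded degree among each player's own spins and a bilinear Gaussian interaction between the players. The limit is the supremum of a difference of two Parisi-type functionals, taken over the laws of one vector spin indexed by the leaves of a finite tree. The tree of depth one gives Gordon's bound, and the tree of depth $L$ is accurate to $O(L^{-1/2})$ with an explicit constant. The minmax asymmetric Little form is the case without internal interactions. Games with more than two moves are not covered.

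\vspace*{0.15in}\noindent{\bf Index Terms: SK model; Little models; minmax; ground-state energy}.

\section{Introduction}

Our subject is a spin glass whose spins belong to two opponents. Let $x\in\{-1,1\}^n$ and $y\in\{-1,1\}^m$, where $\alpha_n=m/n\to\alpha\in(0,\infty)$. The Hamiltonian is
\begin{equation}
\cH(x,y)=A(x)+\frac{1}{\sqrt n}\,y^THx+B(y).\label{eq:ham}
\end{equation}
The matrix $H$ has i.i.d.\ standard normal entries. The processes $A$ and $B$ are centered Gaussian, independent of each other and of $H$, with
\[
EA(x)A(x')=n\,\xi_A\Big(\frac{x\cdot x'}{n}\Big),\qquad EB(y)B(y')=m\,\xi_B\Big(\frac{y\cdot y'}{m}\Big).
\]
Here $\xi_A$ and $\xi_B$ are polynomials with nonnegative coefficients and no constant term. The owner of $x$ moves first, so the ground state energy of interest is the value
\begin{equation}
v_n=\frac1n\min_x\max_y\cH(x,y).\label{eq:val}
\end{equation}
Two cases stand out. If $A=B=0$, then $v_n/\sqrt{\alpha_n}$ is the minmax asymmetric Little form introduced by Stojnic \cite{Sto13}. If $\xi_A(t)=t^2/2$ and $\xi_B(t)=\alpha t^2/2$, then $\cH$ is, up to scaling and negligible terms, one SK Hamiltonian on $n+m$ spins, of which an adversary controls $n$. We call this case the SK game.

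Much is known when both groups of spins pull in the same direction. The SK model is described by Parisi's formula \cite{Gue03,Tal06}. Non-convex models, among them the max form of the Little model, were solved recently \cite{CIM26,BCHIM26,CCM26}, following the one-sided bound of Mourrat \cite{Mou20}.

Less is known for opposing players. For $A=B=0$, Stojnic \cite{Sto13} bounded (\ref{eq:val}) from below by Gordon's inequality \cite{Gor85} and then improved the bound by an exponential lifting. His later multi-level lifting \cite{Sto23} is stated under a stationarity assumption. When $A=B=0$ the inner maximum is $\|Hx\|_1/\sqrt n$, a sum of independent terms. The problem is then a perceptron, and the free energy of the Ising perceptron with a bounded potential has recently been determined \cite{OAI26}. Varga \cite{Var96} proposed minimax spin glass games as a physical model of the second level of the polynomial hierarchy. He studied a related game, in which the minimizer sets the external fields, in the replica symmetric approximation. In the SK game the energy faced by the first player is itself the ground state energy of a spin glass, and the first player can adapt to the couplings of that spin glass. To our knowledge, even the existence of a limit of (\ref{eq:val}) has not been established there.

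We prove that, almost surely,
\begin{equation}
\lim_{n\to\infty}v_n=\sup_{L\ge1}\ \sup_\nu\ \big\{\alpha\,\cP(\Xi_L,\nu)-\cP(\xi_A+\alpha\xi_\nu)\big\}.\label{eq:main}
\end{equation}
The precise statement is Theorem \ref{thm:main}, and the formula can be read as follows. The second player prepares one reply for each leaf of a tree of random test fields, and $\nu$ is the joint law of these replies at one site. The first term is the best average energy of such a family of replies. The function $\xi_\nu$ measures how much the replies at nearby leaves resemble each other, that is, how predictable the second player is. The second term is what the first player can extract from $A$ and from this predictability. It is the Parisi functional of an ordinary one-player spin glass.

The proof starts from Guerra's interpolation \cite{Gue03}. For the lower bound we optimize along the interpolation, as in \cite{Mou20}. The upper bound is harder. The overlap concentration in \cite{BCHIM26,CCM26} rests on a log-concavity that is lost when a minimum is placed in front of a maximum. We replace the exponential averages in the interpolation by soft quantiles, which imitate the levels of a generalized random energy model, and we optimize their sizes. The interpolation error is then bounded by the gap accumulated so far. Closing such a bound by Gronwall's inequality is an idea of Talagrand \cite{Tal06}, who obtained his bound from coupled replicas. Control and martingale representations of the Parisi recursion appear in \cite{AC15,Mou23}, and trees of configurations are central to \cite{Sub18,HS21}.

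The paper is organized as follows. In Section \ref{sec:fixed} the function $B$ is arbitrary and fixed, and we remove the minimum over $x$. Subsection \ref{sec:lb} gives the lower bound, and Subsections \ref{sec:par} and \ref{sec:ub} give the matching upper bound. In Section \ref{sec:sk} we take $B$ Gaussian, prove (\ref{eq:main}), and specialize it to the SK game and the Little form. Section \ref{sec:conc} contains concluding remarks.

\section{Minmax form with a fixed $B$}\label{sec:fixed}

In this section $B:\{-1,1\}^m\to\mathbb R$ is any deterministic function. For $\beta>0$ we study
\[
v_{n,\beta}(B)=-\frac1{\beta n}E\log\sum_x\exp\big(-\beta\max_y\cH(x,y)\big),
\]
which satisfies
\begin{equation}
v_{n,\beta}(B)\le E_{A,H}\,v_n\le v_{n,\beta}(B)+\beta^{-1}\log2.\label{eq:soft}
\end{equation}
We first recall the one-player results that we need.

Let $0<\gamma_1\le\dots\le\gamma_K=\beta$, and let $0=\pi_0\le\pi_1\le\dots\le\pi_K$ be numbers or positive semidefinite matrices. Write $\Delta\pi_j=\pi_j-\pi_{j-1}$. For a Lipschitz function $\phi$ and a standard normal vector $g$, put $\phi_K=\phi$ and
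\[
\phi_{j-1}(z)=\gamma_j^{-1}\log E\exp\gamma_j\phi_j(z+\sqrt{\Delta\pi_j}\,g),\qquad T(\phi;\pi)=\phi_0(0).
\]
A \emph{path} is a bounded, nonnegative, nondecreasing function on $[0,\beta)$. The data above define the path equal to $0$ on $[0,\gamma_1)$ and to $\pi_j$ on $[\gamma_j,\gamma_{j+1})$. For a law $\nu$ on $\{-1,1\}^D$ with second moment matrix $Q_\nu$, set
\[
\psi_{\beta,\nu}(\pi)=\inf_{\lambda:\{-1,1\}^D\to\mathbb R}\Big\{T\Big(z\mapsto\frac1\beta\log\sum_\sigma e^{\beta(\sigma\cdot z+\lambda(\sigma))};\pi\Big)-\int\lambda\,d\nu\Big\}-\frac\beta2\,\pi_K\cdot Q_\nu .
\]
This quantity depends only on the path and is Lipschitz in $L^1$, so it extends to all paths. With $q$ and $\pi$ ranging over $D\times D$ matrix paths, define
\begin{equation}
\cP_\beta(\Xi,\nu)=\inf_q\sup_\pi\Big\{\psi_{\beta,\nu}(\pi)+\frac12\int_0^\beta\big[\pi\cdot q+\Xi(Q_\nu)-\Xi(q)\big]\Big\},\qquad \cP=\inf_{\beta>0}\cP_\beta.\label{eq:P}
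\end{equation}
When $D=1$ and $\nu$ is uniform, we omit $\nu$. The supremum is then infinite unless $q\le1$, so $\cP_\beta(\xi)$ makes sense for every continuous $\xi$ on $[0,1]$. It is concave in $\xi$, and
\begin{equation}
\xi(1)-\xi(t)\le\tilde\xi(1)-\tilde\xi(t)+c\ \text{ on }[0,1]\quad\Longrightarrow\quad\cP_\beta(\xi)\le\cP_\beta(\tilde\xi)+\beta c/2.\label{eq:Pmono}
\end{equation}
The \emph{type} of $(y^1,\dots,y^D)$ is the empirical law of the vectors $(y^1_i,\dots,y^D_i)$, $i\le m$.

\begin{theorem}[{\cite[Theorems 1.1 and 2.4]{BCHIM26}}; see also \cite{CIM26}]\label{thm:known}
(a) Let $W$ be a centered Gaussian process on $(\{-1,1\}^m)^D$ with covariance $m\,\Xi(R)$. Here $R=(y^a\cdot\tilde y^b/m)_{a,b}$ is the overlap matrix, and $\Xi$ is a polynomial covariance function with $\Xi(0)=0$. If types $\nu_m$ converge to $\nu$, then
\[
\frac1{\beta m}E\log\sum_{\text{type }\nu_m}e^{\beta W}\to\cP_\beta(\Xi,\nu),\qquad\text{and hence}\qquad\frac1mE\max_{\text{type }\nu_m}W\to\cP(\Xi,\nu).
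\]
(b) Uniformly over scalar data $\eta$ bounded by a given constant,
\begin{align*}
&\frac1nE\,T\Big(z\mapsto\frac1\beta\log\sum_xe^{\beta(A(x)+z\cdot x)};\eta\Big)-\frac\beta2\eta_K\\
&\qquad\longrightarrow\ \psi^A_\beta(\eta):=\inf_q\sup_\pi\Big\{\psi_\beta(\pi)+\frac12\int_0^\beta\big[(\pi-\eta)q+\xi_A(1)-\xi_A(q)\big]\Big\}.
\end{align*}
\end{theorem}

In the notation of \cite{BCHIM26}, the time is $\beta^2/2$ and the path is $\beta^2\pi(\beta\,\cdot)/2$. We have reversed the sign and used counting measures. In (b) only the balanced type contributes, because the averaged Gibbs law of $x$ is uniform.

For a convex nondecreasing $\xi$ on $[0,1]$ with $\xi(0)=0$, let $\xi^*(u)=\max_{t\in[0,1]}(tu-\xi(t))$ and
\[
\cL(\eta,\xi)=\psi^A_\beta(\eta)+\frac12\int_0^\beta\big[\xi(1)+\xi^*(\eta)\big].
\]
Exchanging the infima over $\eta$ and $q$ gives
\begin{equation}
\inf_\eta\cL(\eta,\xi)=\cP_\beta(\xi_A+\xi).\label{eq:L}
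\end{equation}
The inner infimum is attained at $\eta=\xi'(q)$, so paths bounded by the Lipschitz constant of $\xi$ suffice.

Finally, let $\z$ be a standard Brownian motion in $\mathbb R^m$ on $[0,1]$. A \emph{reply rule} is a random $y\in\{-1,1\}^m$ coupled in any way with $\z$. Its gain and its predictability are
\[
\cG(y)=\frac1nE\big[B(y)+y\cdot\z_1\big],\qquad\xi_y(t)=\frac1n\int_0^tE|y_u|^2\,du,\quad\text{where }y_u=E[y\mid\z_{[0,u]}].
\]
The function $\xi_y$ is convex and $0\le\xi_y'\le\alpha_n$. We will show that $v_{n,\beta}(B)$ is close to $\sup_y\{\cG(y)-\cP_\beta(\xi_A+\xi_y)\}$.

\subsection{The interpolating form}

Fix $\beta$, a number $0<\eps<\min(1,\beta)$, and an integer $K\ge4$. Positive constants $c,C$ depend only on $\alpha,\xi_A,\beta,\eps$. A constant $C_K$ may also depend on $K$, and a constant $C_\beta$ depends on neither $\eps$ nor $K$. Terms $o(1)$ refer to $n\to\infty$ and are uniform in $B$ and in all the remaining parameters.

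Let $U(z)=-E\max_y[B(y)+y\cdot(z+\eps g)]$. This function is smooth and concave, with $|\nabla U|^2\le m$ and $\|\nabla^2U\|\le\sqrt m/\eps$. It is within $\eps m$ of $-\max_y[B(y)+y\cdot z]$.

Let $u_0$ collect $H$ and the standard Gaussian tensors that define $A$. For $1\le j\le K$, let $u_j=(g_j,h_j)$ be independent standard normal vectors in $\mathbb R^m\times\mathbb R^n$. For $s\in[0,1]$ and bounded nondecreasing sequences $\rho,\tau$ with $\rho_0=\tau_0=0$, put
\[
\cE(x)=A(x)+U\Big(\sqrt{s/n}\,Hx+\sum_j\sqrt{\Delta\rho_j}\,g_j\Big)+\sum_j\sqrt{\Delta\tau_j}\,h_j\cdot x,\qquad\Phi_K=\frac1\beta\log\sum_xe^{\beta\cE(x)}.
\]
Given increasing functions $G_j$, define $\Phi_{j-1}(u_0,\dots,u_{j-1})$ for $j=K,\dots,0$ by
\begin{equation}
E_{u_j}\exp G_j(\Phi_j-\Phi_{j-1})=1,\qquad\text{and set }F(s,\rho,\tau)=\Phi_{-1}/n.\label{eq:rec}
\end{equation}
This recursion is monotone and commutes with adding constants. We use two kinds of levels:
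\[
\text{\emph{linear}: }\ G_j(t)=\gamma_jt,\qquad\qquad\text{\emph{quantile}: }\ G_j(t)=nS_j/K+\sqrt n\,\chi(t/\sqrt n).
\]
Here $\chi$ is a fixed smooth concave function with $\chi(0)=0$, $\chi'=2\beta$ on $(-\infty,-1]$, and $\chi'=\eps/2$ on $[1,\infty)$. Roughly, a quantile level returns the best of $e^{nS_j/K}$ samples. Level $0$ is always linear, with $\gamma_0=\eps$.

We write $\la\cdot\ra$ for expectation under the following tilted law. Given the earlier variables, $u_j$ has density $\Lambda_j\propto(G_j'e^{G_j})(\Phi_j-\Phi_{j-1})$ with respect to the Gaussian measure. At the end, $x$ is drawn with weights $e^{\beta\cE(x)}$. Conditioning on $u_0,\dots,u_j$ is denoted by $\la\cdot\ra_j$, and $\nabla_j$ is the gradient in $u_j$. Set
\[
\hat\gamma_j=(G_j'+G_j''/G_j')(\Phi_j-\Phi_{j-1}),\qquad\hat\gamma_{K+1}=\beta,\qquad\Phi_{K+1}=\cE(x).
\]
Then $c\le\hat\gamma_j\le C$ for large $n$, and $\nabla_j\log\Lambda_j=\hat\gamma_j\nabla_j\Phi_j$. Differentiating (\ref{eq:rec}) in any variable on which $\Phi_j$ depends through $\cE$ gives
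\begin{equation}
\partial\Phi_j=\la\partial\cE\ra_j,\qquad\partial^2\Phi_j=\Big\la\partial^2\cE+\sum_{l>j}\hat\gamma_l(\partial\Phi_l-\partial\Phi_{l-1})^2\Big\ra_j.\label{eq:der}
\end{equation}
Take two replicas that share $u_0,\dots,u_j$ and are conditionally independent afterwards. Their overlaps are
\[
R^x_j=x^1\cdot x^2/n,\qquad R^y_j=\nabla U^1\cdot\nabla U^2/n,
\]
where $\nabla U$ is evaluated at the argument that appears in $\cE$. The means $\bar q_j=\la R^x_j\ra\in[0,1]$ and $\bar p_j=\la R^y_j\ra\in[0,\alpha_n]$ are second moments of martingales, so they are nondecreasing in $j$.

For numbers $\eps=\gamma_0\le\dots\le\gamma_K\le\gamma_{K+1}=\beta$, put $w_j=\gamma_{j+1}-\gamma_j$. Let $\cR$ be the set of sequences $0=r_0\le\dots\le r_K=1$. For $r\in\cR$ and $0=\eta_0\le\dots\le\eta_K\le\alpha_n$, let
\[
\Theta(r,\eta)=\sum_{j=1}^K\gamma_j\Delta(r\eta)_j=\beta\eta_K-\sum_{j=1}^Kw_jr_j\eta_j .
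\]

\begin{lemma}\label{lem:interp}
The derivative of $F(s,\rho,\tau)$ in the direction $(1,-r,-\eta)$ equals
\[
-\frac12\Theta(r,\eta)-\frac12\sum_{j=0}^Kw_j\big\la(R^x_j-r_j)(R^y_j-\eta_j)\big\ra,
\]
up to an error of at most $C\sum_j\la|\hat\gamma_j-\gamma_j|\ra$.
\end{lemma}
\begin{proof}
Consider one Gaussian coordinate at level $j$. By integration by parts, the derivative of $\Phi_{-1}$ in its variance is $\frac12\la\partial^2\Phi_j+\hat\gamma_j(\partial\Phi_j)^2\ra$. Use (\ref{eq:der}) and replace each $\hat\gamma_l$ by $\gamma_l$. This produces the stated error, since all squared gradients are at most $Cn$, and leaves
\[
\frac12\Big\la\partial^2\cE+\beta(\partial\cE)^2-\sum_{l=j}^Kw_l(\partial\Phi_l)^2\Big\ra.
\]
Now sum over coordinates. The terms $\mathrm{tr}\,\nabla^2U+\beta|\nabla U|^2$ coming from $H$ and from the $g_j$ cancel, because $r_K=1$. What remains is $-\frac\beta2\eta_K-\frac12\sum_lw_l\la R^x_lR^y_l-r_lR^y_l-\eta_lR^x_l\ra$.
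\end{proof}

\begin{lemma}\label{lem:pin}
Let $j\ge1$, and let $e$ be a unit vector that may depend on $u_0,\dots,u_{j-1}$. Then
\[
\big\la(e\cdot(u_j-\hat\gamma_j\nabla_j\Phi_j))^2\big\ra_{j-1}+\big\la(e\cdot(\nabla_j\cE-\nabla_j\Phi_j))^2\big\ra_{j-1}\le C\sqrt n .
\]
\end{lemma}
\begin{proof}
Write the conditional Lebesgue density of $u_j$ as $\exp(-f)$. The first term is $\la(\partial_ef)^2\ra_{j-1}$, which equals $\la\partial_e^2f\ra_{j-1}$. The derivative of $G_j'+G_j''/G_j'$ is $O(n^{-1/2})$, so $\partial_e^2f\le C\sqrt n-\hat\gamma_j\partial_e^2\Phi_j$. By (\ref{eq:der}) and the orthogonality of martingale increments,
\[
\partial_e^2\Phi_j\ge-C\sqrt n+c\,\big\la(e\cdot(\nabla_j\cE-\nabla_j\Phi_j))^2\big\ra_j .\qedhere
\]
\end{proof}

When $s=0$ and all levels are linear, $F$ is the sum of a part involving $(A,h)$ and the part $V(\rho)=T(U;\rho)/n$. The latter has a dual description. In it, reply rules are coupled with a Brownian motion on $[0,\rho_K]$ and with a standard normal $g$ independent of that Brownian motion. Their gain is $\cG_\eps(y)=\frac1nE[B(y)+y\cdot(\z_{\rho_K}+\eps g)]$.

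\begin{lemma}\label{lem:dual}
Let $s=0$, and let all levels be linear with $\gamma_K=\beta$. Then
\[
V(\rho)=\min_y\Big\{-\cG_\eps(y)+\frac\beta2\xi_y(\rho_K)-\frac12\sum_{j\ge1}w_j\xi_y(\rho_j)\Big\},
\]
and some minimizer satisfies $\xi_y'(\rho_j)=\bar p_j$ for all $j$. Consequently, if $\tilde\rho_K=\rho_K$, then
\begin{equation}
V(\tilde\rho)\le V(\rho)-\frac12\sum_jw_j\bar p_j(\tilde\rho_j-\rho_j).\label{eq:tangent}
\end{equation}
Moreover, the $U$-part of each $\Phi_j$ has variance at most $\rho_Km$ under the tilted law.
\end{lemma}
\begin{proof}
Let $\gamma(t)=\gamma_j$ on $(\rho_{j-1},\rho_j]$. The recursion for $T(U;\rho)$ is the Cole--Hopf solution of $\partial_t\phi+\frac12\mathrm{tr}\,\nabla^2\phi+\frac\gamma2|\nabla\phi|^2=0$ with terminal value $U$. Let $dX=\gamma\nabla\phi(t,X)\,dt+d\z$ with $X_0=0$. The process $(X_{\rho_j})_j$ has the tilted law, and $M_t=\nabla\phi(t,X_t)$ is a martingale. It\^o's formula gives $nV=EU(X_{\rho_K})-\frac12\int\gamma E|M_t|^2$. For every rule $y$,
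\[
EU(X_{\rho_K})\le-E\big[B(y)+y\cdot(X_{\rho_K}+\eps g)\big]=-n\cG_\eps(y)-\int\gamma\,E[y_t\cdot M_t]\,dt.
\]
Hence $nV\le-n\cG_\eps(y)+\frac12\int\gamma E|y_t|^2-\frac12\int\gamma E|y_t+M_t|^2$. Equality holds for the $y$ that attains the maximum in the definition of $U(X_{\rho_K})$, and this $y$ has $y_t=-M_t$. Summation by parts gives the formula, and convexity of $\xi_y$ gives (\ref{eq:tangent}).

By Pr\'ekopa's theorem, $\phi(t,\cdot)$ is concave. So the distance between two solutions driven by the same noise cannot grow. Therefore $z\mapsto E[\phi(t,X_t)\mid X_{t'}=z]$ is $\sqrt m$-Lipschitz for all $t'\le t$. The martingale that it generates has quadratic variation at most $tm$.
\end{proof}

\subsection{Lower-bounding the value of the minmax form}\label{sec:lb}

A lower bound on the value corresponds to an upper bound on $F$.

\begin{lemma}\label{lem:guerra}
Let all levels be linear, with $\gamma_K=\beta$ and $cK^{-2}\le w_j\le C/K$ for $j<K$. For every $\eta$ as above,
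\[
F(s,\rho,\tau)\le\max_{r\in\cR}\Big\{F(0,\rho+sr,\tau+s\eta)-\frac s2\Theta(r,\eta)\Big\}+\frac CK+o(1).
\]
\end{lemma}
\begin{proof}
Let $F^\theta$ denote $F$ with $\theta_j\in[K^{-2},3K^{-2}]$ added to each $\Delta\tau_j$. Note that $0\le\partial_{\theta_j}F^\theta\le\beta/2$. For $t\in[0,s]$, put
\[
I(t)=\max_{r\in\cR,\ \theta}\Big\{F^\theta(s-t,\rho+tr,\tau+t\eta)-\frac t2\Theta(r,\eta)-\beta K^2\sum_j(\theta_j-2K^{-2})^2\Big\}.
\]
Then $I(0)$ and $I(s)$ are within $C/K$ of the left side and of the maximum in the claim, respectively. It suffices to show that the lower right derivative of $I$ is at least $-C/K-o(1)$.

Fix a maximizer. The penalty forces $\theta$ to be interior, so $\partial^2_{\theta_j}F^\theta\le2\beta K^2$. Let $\sigma_j\ge1/K$ be the coefficient of $h_j\cdot x$ in $\cE$. Then $\partial^2_{\sigma_j}F^\theta\le C_K$, and (\ref{eq:der}) gives $\Var(h_j\cdot x)\le C_Kn$. Write $x_l=\la x\ra_l$. Integration by parts yields
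\[
\la h_j\cdot x\ra_{j-1}/\sigma_j=\beta n-\sum_{l\ge j}w_l\la|x_l|^2\ra_{j-1}.
\]
Subtract this identity from the $\la\cdot\ra_{j-1}$-average of the next one. We find that $\la|x_j|^2\ra_{j-1}/n-\bar q_j\to0$ in probability for $1\le j<K$.

Let $j\le K-3$. Apply Lemma \ref{lem:pin} at level $j+1$, with $e$ determined by the other replica. Up to terms that vanish in probability,
\[
R^x_j=\frac{x^1_{j+1}\cdot x^2_{j+1}}n\le\max_{i=1,2}\frac{|x^i_{j+1}|^2}n\le\bar q_{j+2}.
\]
The last step uses $|x_{j+1}|^2\le\la|x_{j+2}|^2\ra_{j+1}$. Since $R^x_j$ has mean $\bar q_j$, we get $\la|R^x_j-\bar q_j|\ra\le2(\bar q_{j+2}-\bar q_j)+o(1)$. Telescoping gives $\sum_jw_j\la|R^x_j-\bar q_j|\ra\le C/K+o(1)$.

Now increase $t$ by $dt$, and replace $tr$ by $tr+\tilde r\,dt$, where $\tilde r=(0,\bar q_1,\dots,\bar q_{K-1},1)$. This is admissible because $\cR$ is convex. By Lemma \ref{lem:interp}, the objective changes at the rate $\frac12\sum_jw_j\la(R^x_j-\tilde r_j)(R^y_j-\eta_j)\ra$. The term $j=0$ is nonnegative, since $\la R^x_0R^y_0\ra_0=|\la x\otimes\nabla U\ra_0|^2/n^2$. The other terms add up to $O(1/K)+o(1)$.
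\end{proof}

We collect the outcome of this subsection in the next lemma.

\begin{lemma}\label{lem:lower}
Uniformly in $B$, $\ v_{n,\beta}(B)\ge\sup_y\{\cG(y)-\cP_\beta(\xi_A+\xi_y)\}-o(1)$.
\end{lemma}
\begin{proof}
Take the $\gamma_j$ equally spaced. Since $-A$ has the law of $A$, Jensen's inequality gives $-v_{n,\beta}\le F(1,0,0)+\eps\alpha_n$. Apply Lemma \ref{lem:guerra} with $s=1$. Bound $V(r)$ by Lemma \ref{lem:dual}, using a given rule $y$ taken independent of $g$. In the other part of $F$, Gaussian concentration lets us replace level $0$ by an expectation at a cost of $\eps\xi_A(1)/2$. Then Theorem \ref{thm:known}(b) applies. Since $r_j\eta_j-\xi_y(r_j)\le\xi_y^*(\eta_j)$, we obtain
\[
-v_{n,\beta}\le-\cG(y)+\cL(\eta,\xi_y)+C_\beta\eps+C/K+o(1).
\]
Every path bounded by $\alpha_n$ is within $C_\beta(\eps+1/K)$, in $L^1$, of a path on our grid. Use (\ref{eq:L}), and let $n\to\infty$, then $K\to\infty$, then $\eps\to0$.
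\end{proof}

\subsection{Choosing the parameters for the upper bound}\label{sec:par}

From now on $\delta=K^{-1/2}$. Given $r$ and $\eta$, we interpolate along
\[
\rho_j(s)=(1-s)r_j+\eps j/K,\qquad\tau_j(s)=(1-s)\eta_j+\eps j/K.
\]

\begin{lemma}\label{lem:ref}
For all $n,B,K$ there exist $r\in\cR$, $0=\eta_0\le\dots\le\eta_K=\alpha_n$, and $\eps=\gamma^*_0<\dots<\gamma^*_K=\beta$ with the following properties. Here $\bar q_j,\bar p_j$ belong to the linear system with exponents $\gamma^*$ at $s=0$.

(a) The three sequences have first differences in $[c\delta/K,\,C/K]$, and second differences at most $C\delta/K$ in absolute value.

(b) $\sum_{j\ge1}w^*_j|\bar p_j-\eta_j|\le C\delta$.

(c) Let $\mu_j=(\bar p_j-\eta_j)\Delta\rho_j(0)+(\bar q_j-r_j)\Delta\tau_j(0)$. Then $\sum_j(\gamma_j-\gamma^*_j)\mu_j\ge-C\delta$ whenever $\eps\le\gamma_1\le\dots\le\gamma_K\le\beta$.
\end{lemma}
\begin{proof}
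We find a fixed point among pairs $(\Gamma,\zeta)$ of functions on $[0,1]$. The curve $\Gamma$ takes values in $[0,1]\times[0,\alpha_n]$, and its two coordinates are nondecreasing and add up to $(1+\alpha_n)t$. The function $\zeta$ satisfies $\zeta(0)=0$, $\zeta(1)=1$ and $0\le\zeta'\le2$. These pairs form a convex set that is compact in the uniform norm. Put $(r(t),\eta(t))=\Gamma(2t-\zeta(t))$.

For $f\in\{r,\eta,\zeta\}$, extended by constants outside $[0,1]$, define
\[
f_j=\frac{1-\delta}\delta\int_{t_j-\delta}^{t_j}f+\delta f(1)\frac jK,\qquad t_j=\frac{(1+\delta)j}K,
\]
and let $\gamma^*_j=\eps+(\beta-\eps)\zeta_j$. Then (a) holds, and $|f_j-f(j/K)|\le C\delta$. Compute $\bar q_j,\bar p_j$ from these data, and regard them as step functions $\bar q,\bar p$, constant on each $((j-1)/K,j/K]$. Define
\[
\Psi(t)=\int_t^1\big[(\bar p-\eta)(r'+\eps)+(\bar q-r)(\eta'+\eps)\big].
\]
Map $(\Gamma,\zeta)$ to the set of pairs $(\tilde\Gamma,\tilde\zeta)$ with two properties: $\tilde\Gamma$ is the polygon through $(0,0)$, the points $(\bar q_j,\bar p_j)$, and $(1,\alpha_n)$; and $\tilde\zeta$ minimizes $\int\Psi\,d\tilde\zeta$. Both $\tilde\Gamma$ and $\Psi$ depend continuously on $(\Gamma,\zeta)$. So the map has a closed graph and nonempty convex values, and the Kakutani--Fan--Glicksberg theorem gives a fixed point. At the fixed point there is a $\lambda$ such that $\zeta'=2$ a.e.\ on $\{\Psi<\lambda\}$ and $\zeta'=0$ a.e.\ on $\{\Psi>\lambda\}$.

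We claim that $\{\Psi<\lambda\}$ is empty. On a component of this set, $r$ and $\eta$ are constant, so $\Psi$ is concave. The component is not all of $[0,1]$, since $\zeta(1)=1$. By concavity, $\Psi$ cannot equal $\lambda$ at both of its ends. If the component contains $0$, then $r=\eta=0$ on it, so $\Psi$ is nonincreasing and cannot rise to $\lambda$. If it contains $1$, then $(r,\eta)=(1,\alpha_n)$ on it, so $\Psi$ is nondecreasing and cannot fall below $\lambda$. This proves the claim.

Thus $d\zeta$ is carried by $\{\Psi=\lambda=\min\Psi\}$, and $\Psi'=0$ a.e.\ on that set. The points $(r,\eta)$ and $(\bar q,\bar p)$ lie on the same monotone curve, so the two terms of $\Psi'$ have the same sign. Hence $\bar p=\eta$ holds $d\zeta$-a.e.

All the functions involved have total variation at most $C$. Passing from integrals to sums therefore costs $C\delta$, and (b) follows. For the same reason, $\Psi_j:=\sum_{l\ge j}\mu_l$ is within $C\delta$ of $\Psi((j-1)/K)$ for $1\le j\le K+1$. Finally,
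\[
\sum_{j=1}^K(\gamma_j-\eps)\mu_j=\sum_{j=1}^{K+1}(\gamma_j-\gamma_{j-1})\Psi_j\ge(\beta-\eps)\lambda-C\delta,
\]
with equality up to $C\delta$ when $\gamma=\gamma^*$. This is (c).
\end{proof}

\subsection{Upper-bounding the value of the minmax form}\label{sec:ub}

Keep the parameters of Lemma \ref{lem:ref}, and take $n$ so large that every $o(1)$ is at most $\delta$. Let $F_s$ be $F(s,\rho(s),\tau(s))$ with linear levels $\gamma^*$, and let $\Theta^*$ be the corresponding $\Theta(r,\eta)$. Lemma \ref{lem:guerra}, inequality (\ref{eq:tangent}) and Lemma \ref{lem:ref}(b) give
\begin{equation}
F_s\le F_0-\frac s2\Theta^*+C\delta.\label{eq:up}
\end{equation}
Our goal is the reverse inequality at $s=1$. For $1\le j\le K$, put
\[
a_j=K\Delta\rho_j(s),\quad b_j=K\Delta\tau_j(s),\quad Z_j=a_jR^y_j+b_jR^x_j,\quad Z^*_j=a_j\eta_j+b_jr_j.
\]
We have $\eps\le a_j,b_j\le C$, and neighboring values differ by at most $C\delta$. The error terms in Lemma \ref{lem:interp} satisfy
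\begin{equation}
(R^x_j-r_j)(R^y_j-\eta_j)\le(Z_j-Z^*_j)^2/(4\eps^2).\label{eq:amgm}
\end{equation}
So only one combination of the two overlaps has to be controlled. Quantile levels control exactly this combination.

Let $\tilde F(s,S)$ be $F(s,\rho(s),\tau(s))$ with levels $1,\dots,K$ made quantile levels with parameters $S\in\mathbb R^K$. Write $\omega^*_j=1/\gamma^*_j$ and $S^*_j=\frac12(\gamma_j^*)^2Z^*_j$, and let $\Omega=\{1/\eps\ge\omega_1\ge\dots\ge\omega_K\ge1/\beta\}$. With $d=\omega-\omega^*$, define
\begin{gather*}
\cJ(s,S)=\tilde F(s,S)-\frac1K\sum_j\omega^*_jS_j-\frac1K\max_{\omega\in\Omega}\sum_j\Big[d_j(S_j-S^*_j)-\frac{d_j^2}2\Big],\\
J(s)=\max_S\cJ(s,S).
\end{gather*}
For every $\gamma\in[\eps/2,2\beta]$ we have $\sqrt n\chi(t/\sqrt n)\le\gamma t+C\sqrt n$. A quantile level is therefore bounded above by the linear level with exponent $\gamma$, plus $(nS_j/K+C\sqrt n)/\gamma$. Choose $\gamma=2\beta$ when $S_j>0$ and $\gamma=\eps/2$ otherwise. This shows that $\cJ\to-\infty$ as $|S|\to\infty$, so $J(s)$ is attained. Next choose $\gamma=\gamma^*_j$. The inner objective is strongly concave and vanishes at $\omega^*\in\Omega$, so at every maximizer
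\begin{equation}
J(s)\le F_s-\frac{|d|^2}{2K}+o(1).\label{eq:gap}
\end{equation}
In the next two lemmas, $(S,\omega)$ is a maximizer at time $s$, $\gamma_j=1/\omega_j$, and the tilted law is that of $\tilde F(s,S)$.

\begin{lemma}\label{lem:contact}
For $1\le j\le K$ we have $\la|\hat\gamma_j-\gamma_j|\ra=o(1)$ and $-o(1)\le S_j\le C$. Moreover,
\begin{gather}
\la Z_j\ra\ge2\omega_j^2S_j-o(1),\label{eq:Zlow}\\
a_jR^y_{j-1}+b_jR^x_{j-1}\le2\omega_j^2S_j+o(1)\quad\text{with probability }1-o(1).\label{eq:Zup}
\end{gather}
\end{lemma}
\begin{proof}
The inner maximizer $\omega$ is the projection of $\omega^*+S-S^*$ onto $\Omega$. So the terms subtracted from $\tilde F$ have the $(1/K)$-Lipschitz gradient $\omega/K$. Hence $\partial_{S_j}\tilde F=\omega_j/K$ and $\partial^2_{S_j}\tilde F\le1/K$.

Let $\Sigma=nS_j/K$ and $\bar\omega=\la1/G_j'\ra_{j-1}$, where $G_j'$ is evaluated at $\Phi_j-\Phi_{j-1}$. Differentiating (\ref{eq:rec}) gives
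\[
\partial_\Sigma\Phi_{j-1}=\bar\omega,\qquad\partial^2_\Sigma\Phi_{j-1}=\bar\omega\big(\bar\omega\la\hat\gamma_j\ra_{j-1}-1\big)\ge c\big\la(1/G_j'-\bar\omega)^2\big\ra_{j-1}-Cn^{-1/2}.
\]
As in (\ref{eq:der}), the earlier levels add at least $c\Var\bar\omega$ to $\partial_\Sigma^2\Phi_{-1}$. Thus $1/G_j'$ has mean $\omega_j$ and variance $o(1)$, which proves the first claim.

Since $\gamma_j\in[\eps,\beta]$, the choice of $\chi$ now forces $|\Phi_j-\Phi_{j-1}|\le\sqrt n$ with probability $1-o(1)$. On that event,
\begin{equation}
\log\Lambda_j=nS_j/K+O(\sqrt n).\label{eq:ent}
\end{equation}
The negative part of $\log\Lambda_j$ has mean at most $1$, so $S_j\ge-o(1)$. The Gaussian logarithmic Sobolev inequality gives
\[
\la\log\Lambda_j\ra\le\frac12\big\la\hat\gamma_j^2|\nabla_j\Phi_j|^2\big\ra=\frac n{2K}\gamma_j^2\la Z_j\ra+o(n).
\]
This yields $S_j\le C$ and (\ref{eq:Zlow}).

The left side of (\ref{eq:Zup}) equals $\frac Kn\nabla_j\cE^1\cdot\nabla_j\cE^2$. Let $\Pi$ project onto the top $k=\lceil n^{1/4}\rceil$ eigenvectors of $\la\nabla_j\cE\otimes\nabla_j\cE\ra_{j-1}$. This matrix has trace at most $Cn$. So the part of the inner product orthogonal to $\Pi$ has second moment at most $Cn^2/k$. It remains to bound $|\Pi\nabla_j\cE|^2$ for one replica. By Lemma \ref{lem:pin},
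\[
\big\la|\Pi(u_j-\hat\gamma_j\nabla_j\cE)|^2\big\ra\le Ck\sqrt n=o(n).
\]
A Gaussian integral gives $\la\Lambda_j^{-1}\exp(\frac12(1-\frac1n)|\Pi u_j|^2)\ra=n^{k/2}$. Markov's inequality and (\ref{eq:ent}) then show that $|\Pi u_j|^2\le2nS_j/K+o(n)$ with probability $1-o(1)$. This proves (\ref{eq:Zup}).
\end{proof}

\begin{lemma}\label{lem:slope}
For almost every $s$, $\ J'(s)\ge-\frac12\Theta^*-C(|d|^2/K+\delta)$.
\end{lemma}
\begin{proof}
If $w_j>0$, we can decrease $\omega_j$ or increase $\omega_{j+1}$ without leaving $\Omega$. Optimality of $\omega$ then gives
\begin{equation}
S_j\ge S^*_j+d_j\quad(\text{if }j\ge1),\qquad S_{j+1}\le S^*_{j+1}+d_{j+1}\quad(\text{if }j<K).\label{eq:kkt}
\end{equation}

\emph{The two ends.} We always have $d_1\le C/K$ and $S^*_1\le C/K$. If $w_0>0$, then (\ref{eq:kkt}) and $S_1\ge-o(1)$ give $d_1\ge-C\delta$. If $w_0=0$, then $d_1\ge0$. In both cases $|d_1|+w_0\le C\delta$. If $w_K>0$, then $d_K>0$. Since $r_K=1$ and $\eta_K=\alpha_n$, we then have
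\[
Z^*_K\ge\la Z_K\ra\ge2\omega_K^2(S^*_K+d_K)-o(1)\ge Z^*_K+cd_K-o(1).
\]
So $|d_K|+w_K\le C\delta$ in all cases.

\emph{The interior.} Let $1\le j<K$ and $w_j>0$. Apply (\ref{eq:Zlow}) at level $j$ and (\ref{eq:Zup}) at level $j+1$. Since $\omega_{j+1}\le\omega_j$ and $S_{j+1}\ge-o(1)$,
\[
\la Z_j\ra\ge2\omega_j^2S_j-C\delta,\qquad Z_j\le2\omega_j^2S_{j+1}+C\delta\quad\text{with probability }1-o(1).
\]
In particular, $S_j\le S_{j+1}+C\delta$. On the other hand, (\ref{eq:kkt}) and Lemma \ref{lem:ref}(a) give
\[
S_{j+1}+(\omega_j-\omega_{j+1})-C\delta\le S^*_j+d_j\le S_j.
\]
Hence all these inequalities are tight up to $C\delta$. That is,
\[
w_j\le C\delta,\qquad|S_j-S^*_j-d_j|\le C\delta,\qquad\la|Z_j-2\omega_j^2S_j|\ra\le C\delta.
\]
Since $Z^*_j=2(\omega^*_j)^2S^*_j$, it follows that $\la(Z_j-Z^*_j)^2\ra\le C(d_j^2+\delta)$.

\emph{Summation.} Put $c_j=\gamma_j-\gamma^*_j$. Then $|c_j|$ is comparable to $|d_j|$, and $w_j=w^*_j+c_{j+1}-c_j$. The increments of $(c_j)$ are at most $C\delta$ in size, and their absolute values add up to at most $2\beta$. Therefore
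\[
\sum_{j=1}^{K-1}w_jc_j^2=\sum_{j=1}^{K-1}w^*_jc_j^2+\frac{c_K^3-c_1^3}3+O(\delta)\le C\Big(\frac{|d|^2}K+\delta\Big).
\]
By Lemma \ref{lem:interp} and (\ref{eq:amgm}), $\partial_s\tilde F\ge-\frac12\sum_j\gamma_j\Delta(r\eta)_j-C(|d|^2/K+\delta)$. The dependence of $S^*$ on $s$ contributes a further
\[
\frac1K\sum_jd_j\,\partial_sS^*_j=-\frac12\sum_j(\gamma^*_j)^2d_j\,\Delta(r\eta)_j+O(1/K)
\]
to $\partial_s\cJ$. Now use $\gamma_j+(\gamma^*_j)^2d_j=\gamma^*_j+O(d_j^2)$. Finally, $J$ is Lipschitz, and $J'=\partial_s\cJ$ at a maximizer wherever $J'$ exists.
\end{proof}

\begin{lemma}\label{lem:init}
$J(0)\ge F_0-C\sqrt\delta$.
\end{lemma}
\begin{proof}
In this proof the tilted law is that of the linear system at $s=0$. Let $\kappa_j=\log\Lambda_j=\gamma^*_j(\Phi_j-\Phi_{j-1})$, and choose $S_j=K\la\kappa_j\ra/n$.

\emph{Concentration.} We claim that $\Var\kappa_j\le Cn$. For the $U$-part this is Lemma \ref{lem:dual}. For the other part $\Phi^h_j$ we use the argument of \cite{BCHIM26,CCM26}. Given $x$, the density of $(A,h)$ relative to the Gaussian measure is proportional to the exponential of a linear function minus $\sum_jw^*_j\Phi^h_j$. Each $\Phi^h_j$ is convex and $C\sqrt n$-Lipschitz. The Brascamp--Lieb inequality therefore bounds its conditional variance by $Cn$. By the symmetry under sign flips, its conditional mean does not depend on $x$. This proves the claim. So the event ${\sf E}$ that $|\kappa_j-nS_j/K|\le n^{2/3}$ for all $j\ge1$ has probability at least $1/2$.

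\emph{Comparison of the two recursions.} Call $(u_0,\dots,u_j)$ good if $\la1_{\sf E}\ra_j\ge2^{-j-2}$. The empty sequence is good. A good $(u_0,\dots,u_{j-1})$ has a good extension with conditional probability at least $2^{-j-2}$. For $j\ge1$, the bound on $\kappa_j$ holds on these extensions. So they have Gaussian measure at least $\exp(-nS_j/K-2n^{2/3})$, and on them $\Phi_j\ge\Phi_{j-1}+\omega^*_j(nS_j/K-n^{2/3})$.

Denote the quantile recursion by $\tilde\Phi$. If $\tilde\Phi_j\ge t$ on a set of that measure, then (\ref{eq:rec}) gives $\tilde\Phi_{j-1}\ge t-Cn^{2/3}$. Backward induction shows that, at good points,
\[
\tilde\Phi_j\ge\Phi_j+\frac nK\sum_{l>j}\omega^*_lS_l-C_Kn^{2/3}.
\]
At the linear level $0$, restricting to good points costs at most $\eps^{-1}\log4$. Hence $\tilde F(0,S)-\frac1K\sum_j\omega^*_jS_j\ge F_0-o(1)$.

\emph{The inner maximum.} Relative entropy with respect to the standard Gaussian measure is at least half the squared mean, and at most half the Fisher information. Since $\la u_j\ra_{j-1}=\gamma^*_j\la\nabla_j\cE\ra_{j-1}$, this gives
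\[
a_j\bar p_{j-1}+b_j\bar q_{j-1}\le2(\omega^*_j)^2S_j\le a_j\bar p_j+b_j\bar q_j.
\]
By telescoping, $\frac1K\sum_jd_j(S_j-S^*_j)\le\frac12\sum_j(\gamma^*_j)^2d_j\mu_j+C/K$ for every $\omega\in\Omega$. Apply Lemma \ref{lem:ref}(c) to
\[
\gamma_j=1/(\omega^*_j+\sqrt\delta\,d_j)=\gamma^*_j-\sqrt\delta\,(\gamma^*_j)^2d_j+O(\delta).
\]
As $\sum_j|\mu_j|\le C$, this gives $\sum_j(\gamma^*_j)^2d_j\mu_j\le C\sqrt\delta$.
\end{proof}

The two bounds now meet, and we summarize the section in a theorem.

\begin{theorem}\label{thm:fixed}
Fix $\beta>0$ and $\xi_A$, and let $m/n\to\alpha\in(0,\infty)$. Uniformly over all functions $B:\{-1,1\}^m\to\mathbb R$,
\[
v_{n,\beta}(B)=\sup_y\big\{\cG(y)-\cP_\beta(\xi_A+\xi_y)\big\}+o(1),
\]
where the supremum is over reply rules.
\end{theorem}
\begin{proof}
One inequality is Lemma \ref{lem:lower}. For the other, let ${\sf D}(s)=F_0-\frac s2\Theta^*-J(s)$. By (\ref{eq:up}) and (\ref{eq:gap}), $|d|^2/(2K)\le{\sf D}(s)+C\delta$. Lemma \ref{lem:slope} then gives ${\sf D}'\le C({\sf D}+C\delta)$ almost everywhere, and Lemma \ref{lem:init} gives ${\sf D}(0)\le C\sqrt\delta$. By Gronwall's inequality and (\ref{eq:gap}),
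\[
F_1\ge F_0-\tfrac12\Theta^*-C\sqrt\delta.
\]

At $s=1$, the remaining fields have variance $\eps$. They change $\cE$ by at most $\sqrt{\eps m}\,|g'|+\sqrt{\eps n}\,|h'|$, with $g',h'$ standard normal. All exponents are at most $\beta$, so Gaussian concentration shows that removing these fields changes $F_1$ by at most $C_\beta\sqrt\eps$. Replacing level $0$ by an expectation and removing the smoothing from $U$ cost $C_\beta\eps$. Thus $-v_{n,\beta}\ge F_1-C_\beta\sqrt\eps$.

At $s=0$, Jensen's inequality and Theorem \ref{thm:known}(b) show that the $(A,h)$-part of $F_0$ is at least $\psi^A_\beta(\eta)+\frac\beta2\eta_K-o(1)$. Let $y$ be the minimizer in Lemma \ref{lem:dual} for $\rho=\rho(0)$. Then
\[
F_0-\tfrac12\Theta^*\ge-\cG_\eps(y)+\psi^A_\beta(\eta)+\frac\beta2\xi_y(1)+\frac12\sum_jw^*_j\big[r_j\eta_j-\xi_y(\rho_j)\big]-o(1).
\]
Since $\xi_y'(\rho_j)=\bar p_j$ and $0\le\rho_j-r_j\le\eps$, convexity gives
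\[
\xi_y^*(\eta_j)\le r_j\eta_j-\xi_y(\rho_j)+2|\bar p_j-\eta_j|+\eps\alpha_n.
\]
Regard $y$ as a reply rule for $\z_{[0,1]}$, so that $|\cG_\eps(y)-\cG(y)|\le2\alpha_n\sqrt\eps$. With Lemma \ref{lem:ref}(b), we arrive at
\[
-v_{n,\beta}\ge-\cG(y)+\cL(\eta,\xi_y)-C_\beta\sqrt\eps-C\sqrt\delta.
\]
Use (\ref{eq:L}), and let $n\to\infty$, then $K\to\infty$, then $\eps\to0$.
\end{proof}

\section{Minmax SK form}\label{sec:sk}

Now $B$ is Gaussian, as in (\ref{eq:ham}). The reply rules in Theorem \ref{thm:fixed} may depend on $B$ in any way, so they are still high-dimensional objects. We replace them by a bounded number of configurations.

Fix $L\ge1$, and consider the rooted tree of depth $L$ in which every inner vertex has $L$ children. It has $D=L^L$ leaves. Let $a\wedge b$ be the depth of the last common ancestor of the leaves $a$ and $b$. For a family $(\sigma^a)$ indexed by the leaves, let $\bar\sigma^o$ be its average over the leaves below the vertex $o$. For a law $\nu$ on $\{-1,1\}^D$, put
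\[
p_l(\nu)=L^{-l}\sum_{o\text{ of depth }l}\ \int(\bar\sigma^o)^2\,d\nu(\sigma),\qquad1\le l\le L.
\]
Let $\xi_\nu$ be the continuous function with $\xi_\nu(0)=0$ and slope $p_l(\nu)$ on $((l-1)/L,\,l/L)$. Define
\begin{gather}
\Xi_L(R)=\frac1{D^2}\sum_{a,b}\Big[\xi_B(R_{ab})+\frac{a\wedge b}LR_{ab}\Big],\nonumber\\
\val_L=\sup_\nu\big\{\alpha\,\cP(\Xi_L,\nu)-\cP(\xi_A+\alpha\xi_\nu)\big\}.\label{eq:vL}
\end{gather}
Give each vertex of depth $l$ an independent Brownian path in $\mathbb R^m$ over the time interval $[(l-1)/L,\,l/L]$. Concatenating along branches produces a Brownian motion $\z^a$ for each leaf $a$. The process
\[
W\big((y^a)_a\big)=\frac1D\sum_a\big[B(y^a)+\z^a_1\cdot y^a\big]
\]
is Gaussian with covariance $m\,\Xi_L(R)$. Let $W_\nu$ be its maximum over the configurations of type $\nu$. Theorem \ref{thm:known}(a) holds along every convergent sequence of types. Therefore $EW_\nu/m-\cP(\Xi_L,\nu)\to0$ uniformly over types.

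\subsection{Lower-bounding the limiting value}

\begin{lemma}\label{lem:treelow}
For every $L$, $\ \liminf_nEv_n\ge\val_L$.
\end{lemma}
\begin{proof}
Fix $\nu$ and types $\nu_m\to\nu$. Given $B$, let $(y^a)$ attain $W_{\nu_m}$, and let $a$ be an independent uniform leaf. Then $(\z,y)=(\z^a,y^a)$ is a reply rule, and $E_B\,\cG(y)=EW_{\nu_m}/n$.

Let $o$ be the ancestor of $a$ at depth $l$. For $t\le l/L$, the path $\z_{[0,t]}$ depends on $a$ only through $o$. So $y_t=E[\bar y^o\mid\z_{[0,t]}]$, and Jensen's inequality gives $\xi_y'\le\alpha_n\xi'_{\nu_m}$. By (\ref{eq:soft}), (\ref{eq:Pmono}) and Theorem \ref{thm:fixed},
\[
\liminf_nEv_n\ge\alpha\,\cP(\Xi_L,\nu)-\cP_\beta(\xi_A+\alpha\xi_\nu).
\]
Optimize over $\beta$ and $\nu$.
\end{proof}

\subsection{Upper-bounding the limiting value}

\begin{lemma}\label{lem:treeup}
For every $L$, $\ \limsup_nEv_n\le\val_L+2\sqrt{\alpha\log2/L}$.
\end{lemma}
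\begin{proof}
Fix $B$ and a reply rule $y$. Given the Brownian motions, draw the $y^a$ independently, each from the conditional law of $y$ given $\z=\z^a$. Let $\hat\nu$ be the random type of $(y^a)$. Then $\cG(y)\le EW_{\hat\nu}/n$, where the expectation is conditional on $B$.

Let $o$ have depth $l<L$, and condition on the path down to $o$. Then $\bar y^o$ is an average of $L$ independent vectors, each with mean $y_{l/L}$ and norm at most $\sqrt m$. Hence $\alpha_nEp_l(\hat\nu)\le\xi_y'(l/L)+\alpha_n/L$. Extend $\xi_y'$ by the value $\alpha_n$ beyond $1$. Then $\alpha_nE\xi'_{\hat\nu}(t)\le\xi_y'(t+1/L)+\alpha_n/L$ for a.e.\ $t$, and so
\[
\alpha_nE\big[\xi_{\hat\nu}(1)-\xi_{\hat\nu}(t)\big]\le\xi_y(1)-\xi_y(t)+2\alpha_n/L.
\]
Concavity of $\cP_\beta$ and (\ref{eq:Pmono}) give $E\cP_\beta(\xi_A+\alpha_n\xi_{\hat\nu})\le\cP_\beta(\xi_A+\xi_y)+\alpha_n\beta/L$. Therefore
\[
\cG(y)-\cP_\beta(\xi_A+\xi_y)\le E\max_\nu\Big\{\frac{W_\nu}n-\cP_\beta(\xi_A+\alpha_n\xi_\nu)\Big\}+\frac{\alpha_n\beta}L,
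\]
where the maximum is over types. Take the supremum over $y$, and then average over $B$.

There are only polynomially many types, and each $W_\nu/n$ has Gaussian concentration at scale $n^{-1/2}$. So the expectation and the maximum can be exchanged at a cost $o(1)$. Since $\cP\le\cP_\beta$, Theorem \ref{thm:fixed} and (\ref{eq:soft}) give
\[
\limsup_nEv_n\le\val_L+\alpha\beta/L+\beta^{-1}\log2.
\]
Choose $\beta=\sqrt{L\log2/\alpha}$.
\end{proof}

The sequence $Ev_n$ is bounded, so the last two lemmas show that it converges. Gaussian concentration and the Borel--Cantelli lemma give almost sure convergence of $v_n$. We have proved the main result.

\begin{theorem}\label{thm:main}
Let $\cH$ be as in (\ref{eq:ham}), with $m/n\to\alpha\in(0,\infty)$. Then $\frac1n\min_x\max_y\cH(x,y)$ converges almost surely and in mean to
\[
\val(\alpha,\xi_A,\xi_B)=\sup_{L\ge1}\val_L,
\]
where $\val_L$ is given by (\ref{eq:vL}) and (\ref{eq:P}). For every $L$,
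\[
0\le\val-\val_L\le2\sqrt{\alpha\log2/L}.
\]
\end{theorem}

For $L=1$ the tree has one leaf, and $\xi_\nu(t)=t$. When $A=B=0$, this gives $\val_1/\sqrt\alpha=(\sqrt\alpha-1)\sqrt{2/\pi}$, the bound obtained in \cite{Sto13} from Gordon's inequality.

\begin{corollary}[The SK game]
Let $J_{ij}$ be i.i.d.\ with mean zero, variance one and finite third absolute moment. Fix $\lambda\in(0,1)$, and set $n=\lfloor\lambda N\rfloor$ and $\alpha=(1-\lambda)/\lambda$. With $\sigma\in\{-1,1\}^N$, in probability and in mean,
\[
N^{-3/2}\min_{\sigma_1,\dots,\sigma_n}\ \max_{\sigma_{n+1},\dots,\sigma_N}\ \sum_{i<j}J_{ij}\sigma_i\sigma_j\ \longrightarrow\ \lambda^{3/2}\,\val\big(\alpha,\ t^2/2,\ \alpha t^2/2\big).
\]
\end{corollary}
\begin{proof}
For Gaussian $J$, the sum divided by $\sqrt n$ is (\ref{eq:ham}) with these covariance functions, up to terms that are $o(N)$ uniformly in $\sigma$. For general $J$, replace the minimum and the maximum of $N^{-1/2}\sum J_{ij}\sigma_i\sigma_j$ by their soft versions at inverse temperature $\beta$. This costs at most $N\beta^{-1}\log2$. The third derivative in each coupling is $O(\beta^2N^{-3/2})$. Lindeberg's replacement \cite{Cha06} therefore changes the mean by $O(\beta^2\sqrt N)$. The Efron--Stein inequality bounds the variance by $O(N)$.
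\end{proof}

When $B=0$ no tree is needed, and the form that motivated this paper has a scalar formula. This case is a perceptron of the kind treated, for bounded potentials, in \cite{OAI26}. We record it for completeness.

\begin{corollary}[The minmax asymmetric Little form]
If $m/n\to\alpha\in(0,\infty)$, then
\[
\lim_{n\to\infty}\frac{E\min_x\max_yy^THx}{n\sqrt m}=-\frac1{\sqrt\alpha}\ \inf\ \sup_\pi\Big\{\alpha\,T(-|\cdot|;q)+\psi_\beta(\pi)+\frac12\int_0^\beta\pi q\Big\}.
\]
The infimum is over $K$, $0<\gamma_1\le\dots\le\gamma_K=\beta$, and $0=q_0\le\dots\le q_K=1$.
\end{corollary}
\begin{proof}
Insert (\ref{eq:P}) into Theorem \ref{thm:fixed}, and exchange the suprema over $y$ and $q$. Step paths $q$ suffice, because any $q$ can be approximated from below. By Lemma \ref{lem:dual} with $\eps\to0$, the supremum over $y$ equals $-T(-\|\cdot\|_1;q)/n=-\alpha_nT(-|\cdot|;q)$. Conclude with (\ref{eq:soft}).
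\end{proof}

\section{Conclusion}\label{sec:conc}

We studied the minmax asymmetric Little form with a spin glass interaction added on each side. This family contains the game in which an adversary sets part of the spins of an SK model before the maximizer sets the rest. We showed that the value per spin converges, and we expressed the limit through one-player Parisi functionals. The first move can be removed for an arbitrary payoff $B$, at the price of a penalty on the predictability of the reply. When $B$ is a spin glass, finitely many replies on a tree capture this penalty up to an explicit error.

Several questions remain open. The dimension $L^L$ in (\ref{eq:vL}) grows quickly, and we have not evaluated the formula numerically. We do not know whether laws $\nu$ that are invariant under the symmetries of the tree suffice for the SK game. Our proof also needs the interaction between the players to be bilinear and the first player's spins to be scalar, and both restrictions enter through (\ref{eq:amgm}). A version of Theorem \ref{thm:fixed} for vector spins would be the natural next step towards games with more than two moves.

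\end{document}
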